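# A Sharp Worst-Case Convergence Rate for Last-Layer DPO with Simplex Prompts and Nearly Tied Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) fits a language model to pairwise preference data. When only the unembedding matrix is trained, Chandran et al. [2025] prove that gradient descent converges linearly. Their rate depends on the condition number of the prompt embeddings, the spectral ratio $K$ of the comparison graphs, and an assumed bound on the implicit rewards. We determine how large these rewards can become when the data is slightly misspecified.

Fix $d\ge2$ and $K>1$, and take $d+1$ prompts forming a regular simplex in $\mathbb R^d$, so that their condition number is one. Consider weighted datasets on $n$ responses with spectral ratio at most $K$ and observed log-odds at most $\varepsilon_n$, where $\varepsilon_n\to0$ more slowly than any power of $n$. In the worst case, the learned reward differences reach $n^{\alpha+o(1)}$, and gradient descent with the standard step size has time constant $\exp(n^{\alpha+o(1)})$, where

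$$\alpha=\frac{\log d}{\log d+2\log\frac{K+1}{K-1}}.$$

The slow datasets follow a Bradley–Terry model whose reward is a prompt-independent bias of size at most $\varepsilon_n$. Adding a suitably scaled bias term to the output layer reduces their time constant to $O(K)$. We also prove an upper bound for every fixed set of prompts. For linearly dependent, pairwise non-parallel prompts and large $K$, the worst-case exponent of the rewards is $1-\Theta(1/K)$.

## 1 Introduction

Large language models are commonly aligned using data that records which of two responses to a prompt was preferred. Reinforcement learning from human feedback (RLHF) fits a reward model to such data and then optimizes the policy against it. DPO [Rafailov et al., 2023] merges the two stages: it treats the scaled log-ratio of the policy to a reference policy as an *implicit reward* and maximizes a Bradley–Terry likelihood.

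**Convergence Analysis of DPO** Vojnovic et al. [2020] bound the rate of gradient descent for the Bradley–Terry model through the Laplacian of the comparison graph. Shi et al. [2025] analyze DPO with tabular logits. Chandran et al. [2025] treat the unembedding parameterization, in which all $m$ prompts share one output matrix. Their Theorem 3.3 reaches error $\epsilon$ in

$$O\Big(\kappa(\mathbf X)^2\,\frac{\lambda_{mn}}{\lambda_{m+1}}\,\frac{d^2}{c_\rho}\,\log\frac1\epsilon\Big)\tag{1}$$

iterations. Here $\mathbf X$ is the matrix of prompt embeddings and $\lambda_{mn}/\lambda_{m+1}$ is the spectral ratio of the comparison graphs. The factor $1/c_\rho$ is exponential in an assumed bound $\rho$ on the implicit rewards. Treating $\rho$ as a constant, they recommend collecting data that makes the first two factors small.

With exact win rates from a realizable reward, the optimum is that reward. Otherwise the size of the implicit rewards is an outcome of training, and it may depend on the prompts and graphs themselves.

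### 1.1 Our Contributions

1. **Slow convergence on well-conditioned data.** For every $d\ge2$ and $K>1$ we construct weighted datasets with $\kappa(\mathbf X)=1$, spectral ratio at most $K$, and an arbitrarily small, non-realizable ground truth reward. Their optimal implicit rewards are polynomially large in the number $n$ of responses. With step sizes bounded by a constant multiple of the standard one, the relative loss gap stays $\Omega(1/(nt))$ for stretched-exponentially many steps $t$ (Theorem 3.1).

2. **The exact exponent.** For any fixed prompts, we bound the optimal rewards and the time constant in terms of $n$, the spectral ratio and the observed win rates, with no assumption on the iterates (Theorem 3.3). For simplex prompts and slowly vanishing log-odds, this matches the exponent of the construction (Corollary 3.4).

3. **The role of dependent prompts.** Appending one constant coordinate to the embeddings makes the same datasets converge with time constant $O(K)$ (Proposition 4.1). For large $K$, polynomially large rewards can occur for every set of linearly dependent, pairwise non-parallel prompts (Theorem 4.2).

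**Comparison with Related Work** Our results are consistent with (1). They show that $1/c_\rho$ cannot be replaced by a function of the observed log-odds bound or of the range of the true reward, even at the cost of a factor polynomial in $n$.

The closest work on misspecification is Gopalan et al. [2025]. They identify DPO with a weighted projection of the true reward, and exhibit preference reversal with three responses and imbalanced comparison counts. Han et al. [2026] design comparisons for DPO assuming realizability and a compact parameter set. Yang and Ma [2026] prove entrywise error bounds in terms of algebraic connectivity for the well-specified Bradley–Terry model, which has no shared parameters. In linear bandits and reinforcement learning, misspecification can be amplified by the square root of the number of features [Du et al., 2020, Lattimore et al., 2020], but those examples choose the features freely. Here the architecture and the prompts are fixed, and three prompts in the plane suffice. We therefore ask:

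*If the prompts and comparison graphs are as well conditioned as (1) recommends, how much can a small misspecification slow DPO down?*

Our approach borrows from elliptic regularity theory. Vector-valued variational problems can have unbounded minimizers where scalar ones cannot [De Giorgi, 1968, Šverák and Yan, 2002], and Theorem 3.1 is an analogue on graphs. Its geometric sequence of levels resembles the staircase laminates of Faraco [2003]. Theorem 3.3 is a higher-integrability estimate in the spirit of Meyers [1963]. We use no theorem from these works.

## 2 Preliminaries

**Notation** The prompt embeddings $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^d$ are nonzero and form the columns of $\mathbf X$. Its extreme positive singular values are $\sigma_{\max}$ and $\sigma_{\min}$, and $\kappa(\mathbf X)=\sigma_{\max}/\sigma_{\min}$. We write $\sigma(z)=1/(1+e^{-z})$.

**Direct Preference Optimization** The policy $\pi_{\mathbf W}(y_i\mid x_v)$ is proportional to $e^{\mathbf W_i\mathbf x_v}$, where $\mathbf W\in\mathbb R^{n\times d}$. The implicit rewards and the loss are

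$$r_{v,i}=\beta(\mathbf W_i-\mathbf W_i^{\rm ref})\mathbf x_v,\qquad \mathcal L(\mathbf W)=-\sum_{v}\sum_{i\ne j}d_{v,i,j}\log\sigma(r_{v,i}-r_{v,j}).$$

As in Chandran et al. [2025], the count $d_{v,i,j}\ge0$ of wins of $y_i$ over $y_j$ on prompt $v$ may be real. The comparison graph $G_v$ has edge weights $w_{v,i,j}=d_{v,i,j}+d_{v,j,i}$ and Laplacian $\mathbf L_v$. The *win rate* of a compared pair is $p_{v,i,j}=d_{v,i,j}/w_{v,i,j}$, and the pair is *tied* if this equals $1/2$. When all the graphs are connected, $\lambda_{m+1}=\min_v\lambda_2(\mathbf L_v)$ and $\lambda_{mn}=\max_v\lambda_n(\mathbf L_v)$.

**Balanced data** A dataset is *$(K,\varepsilon)$-balanced* if

- every $G_v$ is connected and $\lambda_{mn}/\lambda_{m+1}\le K$;
- every compared pair has $\sigma(-\varepsilon)\le p_{v,i,j}\le\sigma(\varepsilon)$.

The loss of each compared pair is then strictly convex and coercive in its reward difference. Hence a minimizer exists and its reward differences are unique. Writing $\hat r$ for its rewards, define the *amplitude*

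$$R=\max_{v,i,j}\,(\hat r_{v,i}-\hat r_{v,j}).$$

A reward bound $\rho$ that holds at a minimizer must satisfy $\rho\ge R/2$.

**Time constant** The loss is $\mu$-smooth for $\mu=\frac14\beta^2\sigma_{\max}^2\lambda_{mn}$ [Chandran et al., 2025, Appendix B.1]. Gradient descent always starts at $\mathbf W^{\rm ref}$, and $\Delta_t=\mathcal L(\mathbf W^{(t)})-\min\mathcal L$. For the standard step size $1/\mu$, let

$$\tau=\inf\{s>0:\ \Delta_t\le e^{-t/s}\Delta_0\text{ for all }t\ge0\}.$$

Thus $\tau$ is the best constant in an iteration bound of the form $\tau\log(\Delta_0/\epsilon)$.

**Dependencies among prompts** A *circuit* is a nonzero $c\in\ker\mathbf X$ with inclusion-minimal support. Let

$$\Gamma(\mathbf X)=\max_{c\text{ circuit}}\ \max_{u:\,c_u\ne0}\ \sum_{v\ne u}\frac{|c_v|}{|c_u|},$$

with $\Gamma(\mathbf X)=1$ for linearly independent prompts. This is an $\ell_1$ version of the circuit imbalance measure [Ekbatani et al., 2022].

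The *simplex prompts* are $m=d+1$ unit vectors with pairwise inner products $-1/d$. Their only linear relation is $\sum_v\mathbf x_v=0$, and they have $\kappa(\mathbf X)=1$ and $\Gamma(\mathbf X)=d$. For $\Gamma\ge1$ and $K>1$, put

$$\alpha(\Gamma,K)=\frac{\log\Gamma}{\log\Gamma+2\log\frac{K+1}{K-1}}.$$

## 3 Worst-Case Convergence Rate for Direct Preference Optimization

We first construct slow datasets, and then show that their exponent is the largest possible. The proofs are in Appendices B and C.

### 3.1 Large Rewards from Nearly Tied Preferences

**Theorem 3.1.** *Fix $d\ge2$, $K>1$ and $0<a<\alpha(d,K)$. There is $C=C(d,K,a)$ such that, for every $\varepsilon\in(0,1]$ and $n\ge C\varepsilon^{-C}$, there are a number $P\ge C^{-1}(\varepsilon^Cn)^a$ and a $(K,\varepsilon)$-balanced dataset on the simplex prompts and $n$ responses with the following properties.*

1. *The win rates are $p_{v,i,j}=\sigma(b_i-b_j)$ for some $b_1,\dots,b_n\in[-\varepsilon,\varepsilon]$.*
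2. *The amplitude satisfies $R\ge P$.*
3. *For any $H>0$ and any step sizes $0\le\eta_t\le H/\mu$, gradient descent satisfies*

$$\frac{\Delta_t}{\Delta_0}\ge\frac{e^{-4H}}{30\,mn\,(1+t)}\qquad\text{whenever }1+t\le e^{P-4H-2}.$$

The mechanism is that the rewards of one response sum to zero over the $d+1$ prompts. Suppose that on $d$ prompts it is tied with responses of reward $-P'$. Its reward on the remaining prompt is then pushed to about $dP'$. The ties on that prompt pull it back, but the logistic loss has bounded slope, so their pull is bounded.

We repeat this step over a sequence of levels. To keep the spectral ratio below $K$, the levels shrink by a factor slightly above $d\big(\frac{K+1}{K-1}\big)^2$. Comparing this factor with the growth factor $d$ gives $\alpha(d,K)$.

The ground truth $b_i$ is a slight preference for certain responses regardless of the prompt, such as a preference for a style. Even $\varepsilon=n^{-1/(2C)}$ produces polynomially large rewards.

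The construction also affects the learned policy. With a uniform reference, the unrestricted RLHF optimum for this reward is within a factor $e^{2\varepsilon/\beta}$ of uniform. The DPO optimum instead places all but $ne^{-P/(d\beta)}$ of its mass on a bounded number of responses (Appendix B.2).

### 3.2 Bounding the Reward Amplitude

The amplitude at the optimum controls the time constant, with no assumption on the trajectory.

**Lemma 3.2.** *For any prompts, every $(K,\varepsilon)$-balanced dataset satisfies*

$$\tau\le11\,\kappa(\mathbf X)^2K\big(1+2\kappa(\mathbf X)\sqrt{mn}\,R\big)e^{R}.$$

In particular, exact win rates from a bounded realizable reward cannot produce the behavior in Theorem 3.1. For general data we bound $R$ as follows.

**Theorem 3.3.** *Fix any prompts $\mathbf X$, and fix $K>1$, $\varepsilon>0$ and $a>\alpha(\Gamma(\mathbf X),e^\varepsilon K)$. There is $C=C(\mathbf X,K,\varepsilon,a)$ such that every $(K,\varepsilon)$-balanced dataset on $n$ responses has*

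$$R\le Cn^a\qquad\text{and}\qquad\tau\le\exp(Cn^a).$$

The proof separates the large rewards into those that their comparisons pull toward zero and those that they push outward. With suitable weights, the spectral ratio forces the first group to outweigh the second by a definite factor. Optimality bounds the same ratio from above in terms of $\Gamma(\mathbf X)$. Together these bound the moment of order $1/a$ of the rewards.

### 3.3 The Exact Exponent

**Corollary 3.4.** *Fix $d\ge2$ and $K>1$, and let $\varepsilon_n\to0$ with $\varepsilon_n=n^{-o(1)}$. Over all $(K,\varepsilon_n)$-balanced datasets on the simplex prompts and $n$ responses,*

$$\sup R=n^{\alpha(d,K)+o(1)},\qquad \sup\tau=\exp\big(n^{\alpha(d,K)+o(1)}\big).$$

*Proof.* For $0<a<\alpha(d,K)$, Theorem 3.1 gives $R\ge P\ge n^{a-o(1)}$. Its third part, with $H=1$ and $t=\lfloor e^{P-7}\rfloor$, gives

$$\tau\ge\frac{\lfloor e^{P-7}\rfloor}{P+\log(30mn)}=e^{(1-o(1))P}.$$

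For the upper bounds, apply Theorem 3.3 with a fixed $\varepsilon>0$, which exceeds $\varepsilon_n$ for large $n$. Then let $\varepsilon\to0$ and use the continuity of $\alpha$. ∎

For example, $\alpha(2,3)=1/3$ and $\alpha(1024,3)=5/6$. The exponent is positive for every $K>1$, and it tends to one as either $d$ or $K$ grows.

## 4 The Role of the Prompt Embeddings

Appending a constant coordinate to the embeddings amounts to training a bias in the output layer. The choice below keeps $\kappa(\mathbf X)=1$ and leaves the data unchanged.

**Proposition 4.1.** *In the dataset of Theorem 3.1, replace each $\mathbf x_v$ by $(\mathbf x_v,d^{-1/2})$ and append a zero column to $\mathbf W^{\rm ref}$. Then $R\le2\varepsilon$ and $\tau\le57K$.*

The new coordinate makes the prompts orthogonal. The next result shows that large rewards need only a linear dependency, and no symmetry. Its hypothesis holds whenever the prompts are linearly dependent and no two are parallel.

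**Theorem 4.2.** *Suppose $\mathbf X$ has a circuit with at least three nonzero entries. There is $C_{\mathbf X}$ such that, for all $K\ge C_{\mathbf X}$, all $\varepsilon\in(0,1]$ and all sufficiently large $n$, some $(K,\varepsilon)$-balanced dataset has*

$$R\ge c(\mathbf X,K,\varepsilon)\,n^{1-C_{\mathbf X}/K},\qquad c(\mathbf X,K,\varepsilon)>0.$$

Together with Theorem 3.3, this places the worst-case exponent of $R$ at $1-\Theta(1/K)$ for such prompts and large $K$, with constants depending only on $\mathbf X$. Both results of this section are proved in Appendix D.

## 5 Conclusion

Good conditioning of the prompts and comparison graphs does not by itself give last-layer DPO a useful linear rate. A small non-realizable reward can be amplified through the shared unembeddings, and the reward-dependent factor in (1) then dominates. For simplex prompts and slowly vanishing log-odds, we found the exact exponent of this amplification as a function of the dimension and the spectral ratio.

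**Limitations and future work.** The datasets are worst-case constructions with real weights and dense graphs. The results are asymptotic in $n$ for fixed prompts, and the constants are large. The iteration lower bound concerns gradient descent with bounded steps, although the amplitude bounds apply to any method that reaches the optimum. For fixed $\varepsilon\in(0,1]$ and simplex prompts, we locate the exponent only between $\alpha(d,K)$ and $\alpha(d,e^\varepsilon K)$. Closing this gap and finding the exact exponent for other dependent prompts remain open.

## A Preliminaries for Proofs

Let $\phi=\sigma-\frac12$. This function is odd and increasing, and it is concave on $[0,\infty)$. Define the *force*

$$F_{v,i}=\frac{\partial\mathcal L}{\partial r_{v,i}}=\sum_jw_{v,i,j}\big(\sigma(r_{v,i}-r_{v,j})-p_{v,i,j}\big).$$

A tied pair contributes $w_{v,i,j}\,\phi(r_{v,i}-r_{v,j})$. By convexity, $\mathbf W$ is a minimizer if and only if

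$$\sum_vF_{v,i}\,\mathbf x_v=0\quad\text{for every }i.\tag{2}$$

A gradient step of size $h/\mu$ changes the rewards by

$$r_{\cdot,i}\ \leftarrow\ r_{\cdot,i}-\frac{4h}{\lambda_{mn}}\,\frac{\mathbf X^\top\mathbf X}{\sigma_{\max}^2}\,F_{\cdot,i}.\tag{3}$$

Every weighted degree is a diagonal entry of some $\mathbf L_v$, and so is at most $\lambda_{mn}$.

For a compared pair, write $z=r_{v,i}-r_{v,j}$ and $\hat z=\hat r_{v,i}-\hat r_{v,j}$. Taylor's formula at the minimizer gives

$$\mathcal L-\min\mathcal L=\sum_v\sum_{i<j}w_{v,i,j}D(z,\hat z),\qquad D(z,\hat z)=\int_{\hat z}^z(z-y)\sigma'(y)\,dy\ge0.\tag{4}$$

We also use $\sigma'(y)\ge\frac14e^{-|y|}$.

For disjoint sets of responses $S$ and $S'$, to *join $S$ to $S'$ with weight $\omega$* means to add weight $\omega/|S'|$ to every pair in $S\times S'$. This adds $\omega$ to each degree in $S$ and $\omega|S|/|S'|$ to each degree in $S'$.

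## B Proof of Theorem 3.1

### B.1 The Construction

Put $Q=d^{1/a}$ and $\chi=\sqrt{d/Q}$. The assumption $a<\alpha(d,K)$ is equivalent to $\chi<\frac{K-1}{K+1}$. In particular, $Q>2$. Let $q$ be a large integer depending only on $d,K,a$, and put $\theta=\frac{d-1}{d+1}\in[\frac13,1)$.

**Heights.** Let $J\ge2$ be the least integer with

$$g:=\theta(1+\theta)^{J-2}\varepsilon\ge\log q.$$

For an integer $L\ge J+2$ chosen below, define

$$P_k=\begin{cases}(1+\theta)^{k-1}\varepsilon,&1\le k\le J,\\ \frac12P_J(1+d^{k-J}),&J<k<L,\\ \frac d{d+1}P_{L-1},&k=L.\end{cases}$$

The first $J$ levels raise $\varepsilon$ to a large constant. The following levels multiply the height by about $d$, and the last level will converge slowly. Direct substitution gives

$$P_{k-1}-\frac{P_k}d=\begin{cases}P_k-P_{k-1}=\theta P_{k-1},&2\le k\le J,\\ g,&J\le k<L,\\ P_L,&k=L.\end{cases}\tag{5}$$

Since $g\le P_J/2$, we have $P_k\ge g$ for all $k\ge J$.

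Define $b\in(0,\varepsilon)$ by $2\phi(b)=\phi(\varepsilon)+\phi(\varepsilon/d)$, and set

$$f_1=\phi(\varepsilon)-\phi(b)=\phi(b)-\phi(\varepsilon/d),\qquad f_k=\phi(P_{k-1}-P_k/d)\quad(2\le k\le L).$$

Then $f_J=f_{J+1}=\phi(g)$. Moreover, $f_{k+1}\le3f_k$ for $1\le k<J$. For $k\ge2$ this follows from (5) and concavity. For $k=1$ it follows from

$$f_2\le\theta\varepsilon/4,\qquad f_1\ge\tfrac12\sigma'(1)(1-1/d)\varepsilon\ge\theta\varepsilon/12.$$

**Responses.** Set

$$N_L=1,\qquad N_k=\lceil QN_{k+1}\rceil\ \ (J\le k<L),\qquad N_k=qN_{k+1}\ \ (0\le k<J).$$

For $J\le k<L$, put $\nu_k=dN_{k+1}/N_k$, so that $\nu_k\le\chi^2$. Take the following disjoint sets of responses:

- a set $A_0^s$ of size $N_0$ for each sign $s=\pm1$;
- a set $V_k^{u,s}$ of size $N_k$ for each $1\le k\le L$, $u\in[m]$ and $s=\pm1$.

Call their union $T$. The remaining responses form the *core* $Z$. Since $N_J\le2Q^{L-J}$ and $\sum_{k\ge1}N_k\le N_0$, we have $|T|\le8mq^JQ^{L-J}$.

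Choose $L$ maximal with $8m(q+1)q^JQ^{L-J}\le n$. Then $|Z|\ge q|T|$. Because $1+\theta\ge4/3$, the integer $J$ is at most a constant times $1+\log(1/\varepsilon)$. Hence $Q^{L-J}\ge\varepsilon^{C_1}n/C_1$ for some $C_1=C_1(d,K,a)$. For sufficiently large $C$, the hypothesis on $n$ therefore gives $L\ge J+2$, and

$$P:=P_L\ge\frac{d^{L-J}}{3d}=\frac{(Q^{L-J})^a}{3d}\ge C^{-1}(\varepsilon^Cn)^a.$$

**Comparisons.** Fix a prompt $v$. For $k\ge1$, write

$$A_k^s=V_k^{v,s},\qquad B_k^s=\bigcup_{u\ne v}V_k^{u,-s}.$$

These sets have sizes $N_k$ and $dN_k$. Give each pair inside $Z$ weight $1/|Z|$ in $G_v$. For both signs $s$ and all $1\le k\le L$, add the following joins:

- $A_0^s$ to $Z$, with weight $1$;
- $B_k^s$ to $A_{k-1}^s$, with weight $1$;
- $A_k^s$ to $A_{k-1}^s$ if $k\le J$, and $A_k^s$ to $Z$ if $k>J$, with weight $\omega_k$.

Here $\omega_L=1$, $\omega_J=1-\nu_J$, and

$$\omega_k=\frac{f_k-\nu_kf_{k+1}}{\phi(P_k)}\quad(J<k<L),\qquad \omega_k=1-\frac{(d-\omega_{k+1})f_{k+1}}{q\,f_k}\quad(1\le k<J).$$

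For $J<k<L$, the numbers $f_k$, $f_{k+1}$ and $\phi(P_k)$ lie in $[\frac12-\frac1q,\frac12]$, because $g\ge\log q$. Thus $\omega_k=1-\nu_k+O(1/q)$. For $k<J$, downward induction gives $1-3d/q\le\omega_k\le1$. For large $q$, all these weights lie in $(0,2]$.

Finally, set $b_i=-sb$ on $A_0^s$ and $b_i=0$ elsewhere, and let $p_{v,i,j}=\sigma(b_i-b_j)$. This gives part 1. The sets $A_0^+$ and $A_0^-$ are never compared, so all log-odds are at most $b<\varepsilon$ in absolute value.

### B.2 The Minimizer

Let $\beta(\mathbf W_i-\mathbf W_i^{\rm ref})$ equal $sP_k\mathbf x_u^\top$ on $V_k^{u,s}$, and zero on $Z\cup A_0^+\cup A_0^-$. On each prompt, the reward is then $sP_k$ on $A_k^s$ and $sP_k/d$ on $B_k^s$.

A response in $B_k^s$ is compared only with $A_{k-1}^s$, so its force is $-sf_k$. For $k=1$ this uses the win rate $\sigma(sb)$ against $A_0^s$. By (5), the force on a response in $A_k^s$ is $s$ times

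$$\begin{cases}\omega_kf_k+\frac dqf_{k+1}-\frac1q\omega_{k+1}f_{k+1},&1\le k<J,\\ \omega_Jf_J+\nu_Jf_{J+1},&k=J,\\ \omega_k\phi(P_k)+\nu_kf_{k+1},&J<k<L,\\ \phi(P_L),&k=L.\end{cases}$$

Each expression equals $f_k$. Hence $F_{v,i}=sf_k$ for every $i\in V_k^{u,s}$ and every prompt $v$.

For $i\in Z\cup A_0^+\cup A_0^-$, the force is also independent of $v$, because the sizes, rewards and weights of the neighboring sets are. Since $\sum_v\mathbf x_v=0$, condition (2) holds. Thus $\mathbf W$ is a minimizer and $R\ge P_L$, which is part 2.

On each prompt, the largest reward $P_{L-1}$ is attained by $\lceil Q\rceil$ responses. Every other reward is at most $P_L=P_{L-1}-P/d$. This proves the claim about the policy in Section 3.1.

### B.3 The Spectral Ratio

By the estimates on $\omega_k$ and the bound $|Z|\ge q|T|$, every degree in $G_v$ is $1+O(d/q)$. Split the adjacency matrix into three parts.

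1. The joins of $B_k^s$ to $A_{k-1}^s$ with $k>J$ are vertex-disjoint. Each has norm $\sqrt{\nu_{k-1}}\le\chi$.
2. The other joins form $\mathbf N+\mathbf N^\top$, where a join of $S$ to $S'$ occupies rows $S$ and columns $S'$ of $\mathbf N$. The row sums of $\mathbf N$ are at most $2$ and its column sums are at most $m/q$. Hence $\|\mathbf N\|\le\sqrt{2m/q}$.
3. For a unit vector $y\perp\mathbf 1$, we have $(\sum_Zy_i)^2=(\sum_Ty_i)^2\le|T|$. So the clique on $Z$ contributes at most $1/q$ in absolute value to the quadratic form.

It follows that

$$|y^\top\mathbf L_vy-1|\le\chi+O\big(\sqrt{d/q}\big)\qquad\text{for all unit }y\perp\mathbf 1,$$

uniformly in $n$ and $\varepsilon$. Since $\frac{1+\chi}{1-\chi}<K$, a large enough $q$ makes the dataset $(K,\varepsilon)$-balanced, with all degrees at most $2$.

### B.4 The Trajectory

For simplex prompts, $\mathbf X^\top\mathbf X/\sigma_{\max}^2=\mathbf I-\frac1m\mathbf 1\mathbf 1^\top$. The dataset and the update (3) are invariant under permuting the prompts together with the labels $u$ of the sets $V_k^{u,s}$. These permutations fix the core pointwise, and the initial rewards are zero. So at every iterate, a core response has the same reward on all prompts. These rewards sum to zero, and therefore vanish.

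Let $i$ be the single response in $V_L^{1,+}$, and let $z_t$ be its reward on prompt $1$ at time $t$. On that prompt it is compared only with the core, with total weight one, so $F_{1,i}=\phi(z_t)$. On every other prompt it has degree one and only tied comparisons, so $F_{v,i}\le\frac12$. As $\lambda_{mn}\ge1$, equation (3) gives

$$z_{t+1}\le z_t+4H\big(\tfrac12-\phi(z_t)\big)=z_t+4H\sigma(-z_t).$$

Now $e^{4Hx}\le1+e^{4H}x$ for $x\in[0,1]$, and $e^z\sigma(-z)\le1$. Hence $e^{z_{t+1}}\le e^{z_t}+e^{4H}$, and

$$z_t\le\bar z:=4H+\log(1+t).$$

The optimal value of this reward, relative to the core, is $P$. Suppose $\bar z+2\le P$. Keeping only the comparisons of $i$ on prompt $1$ in (4), we get

$$\Delta_t\ge\int_{z_t}^P(y-z_t)\sigma'(y)\,dy\ge\int_{\bar z+1}^{\bar z+2}\sigma'(y)\,dy\ge\frac{e^{-\bar z-2}}4\ge\frac{e^{-4H}}{30(1+t)}.$$

All degrees are at most $2$, so $\Delta_0\le\mathcal L(\mathbf W^{\rm ref})\le mn\log2$. This proves part 3. ∎

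## C Upper Bounds

### C.1 Proof of Lemma 3.2

**Lemma C.1.** *Run gradient descent with step size $1/\mu$ on a $(K,\varepsilon)$-balanced dataset. Suppose that $D(z,\hat z)\ge\frac c2(z-\hat z)^2$ on every compared pair at every iterate, where $c>0$. Then $\tau\le\kappa(\mathbf X)^2K/c$.*

*Proof.* Consider the affine space in which the rows of $\mathbf W-\mathbf W^{\rm ref}$ lie in the span of the prompts and sum to zero. It contains every iterate and a minimizer $\hat{\mathbf W}$. By (4),

$$\Delta_t\ge\gamma\|\mathbf W^{(t)}-\hat{\mathbf W}\|_F^2,\qquad\gamma=\tfrac c2\beta^2\sigma_{\min}^2\lambda_{m+1}.$$

Convexity gives $\Delta_t\le\|\nabla\mathcal L\|_F\|\mathbf W^{(t)}-\hat{\mathbf W}\|_F$, and so $\|\nabla\mathcal L\|_F^2\ge\gamma\Delta_t$. Smoothness then gives $\Delta_{t+1}\le(1-\frac{\gamma}{2\mu})\Delta_t$. Finally, $2\mu/\gamma\le\kappa(\mathbf X)^2K/c$. ∎

On a $\mu$-smooth convex function, a step of size $1/\mu$ does not increase the distance to a minimizer. The rewards of $\hat{\mathbf W}$ have mean zero on each prompt, so $|\hat r_{v,i}|\le R$. At every iterate, therefore,

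$$u:=|z-\hat z|\le2\beta\sigma_{\max}\|\mathbf W^{\rm ref}-\hat{\mathbf W}\|_F\le B:=1+2\kappa(\mathbf X)\sqrt{mn}\,R.$$

Restrict the integral in (4) to the points within distance $u/B\le1$ of $\hat z$. This gives

$$D(z,\hat z)\ge\sigma'(R+1)\int_0^{u/B}(u-y)\,dy\ge\frac{\sigma'(R+1)}{2B}\,u^2.$$

Apply Lemma C.1 and use $1/\sigma'(R+1)\le11e^R$. ∎

### C.2 An Inequality for Circuits

**Lemma C.2.** *Let $\zeta>1$ and $F\in\ker\mathbf X$, and let $r$ lie in the row space of $\mathbf X$. Then*

$$\sum_{F_vr_v>0}|F_v||r_v|^\zeta\le\Gamma(\mathbf X)^{\zeta-1}\sum_{F_vr_v<0}|F_v||r_v|^\zeta.$$

*Proof.* Every $F\in\ker\mathbf X$ is a sum of circuits $c$ such that $c_vF_v>0$ whenever $c_v\ne0$ [Rockafellar, 1969]. Both sides are additive over such a sum, so we may assume that $F=c$ is a circuit. Since $c\perp r$,

$$M:=\sum_{c_vr_v>0}|c_vr_v|=\sum_{c_vr_v<0}|c_vr_v|.$$

If $M=0$, both sides vanish. Otherwise let $u$ maximize $|r_u|$ among the indices with $c_ur_u>0$. The left side is at most $M|r_u|^{\zeta-1}\le M^\zeta/|c_u|^{\zeta-1}$. Hölder's inequality gives

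$$M^\zeta\le\Big(\sum_{v\ne u}|c_v|\Big)^{\zeta-1}\sum_{c_vr_v<0}|c_v||r_v|^\zeta,$$

and the claim follows. ∎

### C.3 Proof of Theorem 3.3

We may assume $a<1$. Put $\zeta=1/a$ and $\delta=\sigma(-\varepsilon)$, so that $(1-\delta)/\delta=e^\varepsilon$. By the assumption on $a$, there is $\xi\in(0,\frac12]$ such that

$$\Gamma(\mathbf X)^{\zeta-1}<\Lambda:=\Big(\frac{K'+1}{K'-1}\Big)^2,\qquad K'=\frac{e^\varepsilon K}{1-\xi}.\tag{6}$$

Scale the counts so that $\lambda_{m+1}=1$. Then all degrees and all $|F_{v,i}|$ are at most $K$. Let $r$ be the rewards of a minimizer, with mean zero on each prompt. Implied constants below depend only on $\mathbf X,K,\varepsilon,a$.

**Step 1: high level sets are small.** A pair of weight $w$ and reward difference $z$ has loss at least $\delta w|z|$. Every cut $(S,S^c)$ of $G_v$ has weight at least $|S||S^c|/n$. Integrating this over the level sets of $r_{v,\cdot}$ gives

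$$\sum_{i<j}w_{v,i,j}|r_{v,i}-r_{v,j}|\ge\frac1n\sum_{i<j}|r_{v,i}-r_{v,j}|\ge\frac12\sum_i|r_{v,i}|.$$

Since $\min\mathcal L\le\mathcal L(\mathbf W^{\rm ref})\le Kmn/2$, we obtain $\sum_{v,i}|r_{v,i}|\le Kmn/\delta$. Hence, for every prompt $v$, sign $s$ and threshold $t\ge t_0:=Km/(\delta\xi)$, the set

$$S=\{i:\ s\,r_{v,i}>t\}$$

has at most $\xi n$ elements.

**Step 2: forces on one level set.** Fix $v,s,t$ and omit the index $v$. Let $A=\{i\in S:sF_i>0\}$ and $B=S\setminus A$. Put

$$\Phi_A=\sum_{i\in A}|F_i|,\qquad\Phi_B=\sum_{i\in B}|F_i|,\qquad E=\sum_{i\in S,\ j\notin S}w_{ij}e^{-|r_i-r_j|}.$$

Writing $w(\cdot,\cdot)$ for the total weight between two sets, also put

$$x=(1-\delta)\,w(A,B),\qquad y=\delta\,w(A,S^c),\qquad u=\delta\,w(B,S^c).$$

The flow $\psi_{ij}=s\,w_{ij}(\sigma(r_i-r_j)-p_{ij})$ is antisymmetric. It satisfies $\sum_j\psi_{ij}=sF_i$ and $|\psi_{ij}|\le(1-\delta)w_{ij}$. For $i\in S$ and $j\notin S$, it also satisfies $\psi_{ij}\ge w_{ij}(\delta-e^{-|r_i-r_j|})$. Summing over $S$ and over $B$ gives

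$$\Phi_A-\Phi_B\ge y+u-E,\qquad\Phi_B\le x-u+E.\tag{7}$$

For a vector $g=g_A\mathbf 1_A+g_B\mathbf 1_B$, consider

$$\mathcal Q(g)=x(g_A-g_B)^2+yg_A^2+ug_B^2.$$

This lies between $\delta\,g^\top\mathbf L_vg$ and $(1-\delta)\,g^\top\mathbf L_vg$. Since $|S|\le\xi n$, it follows that

$$\delta(1-\xi)\|g\|^2\le\mathcal Q(g)\le(1-\delta)K\|g\|^2.$$

We now use the argument behind Wielandt's inequality. Let $G=\sqrt{(x+y)(x+u)}$. The two vectors with $(g_A,g_B)=(\sqrt{x+u},\pm\sqrt{x+y})$ have equal norms, and their values of $\mathcal Q$ are $2G(G\mp x)$. If $G>0$, this gives $G+x\le K'(G-x)$, that is,

$$\Lambda x^2\le(x+y)(x+u).$$

If $G=0$, then $x=0$ and the same inequality holds.

When $x>u$, multiplying by $(x-u)/x^2$ yields $\Lambda(x-u)\le x+y$. This is trivial when $x\le u$. So in all cases $y+u\ge(\Lambda-1)(x-u)$. The cut bound also gives $y+u\ge\delta|S|/2$. Substituting these into (7),

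$$\Lambda\Phi_B\le\Phi_A+\Lambda E,\qquad\tfrac\delta2|S|\le\Phi_A+E.\tag{8}$$

**Step 3: integrating over the levels.** Define

$$Y_\pm=\sum_{\pm F_{v,i}r_{v,i}>0}|F_{v,i}||r_{v,i}|^\zeta,\qquad U=n+\sum_{v,i}|r_{v,i}|^{\zeta-1}.$$

Multiply (8) by $\zeta t^{\zeta-1}$, integrate over $t\ge t_0$, and sum over $v$ and $s$. Each pair $(v,i)$ is counted with weight $(|r_{v,i}|^\zeta-t_0^\zeta)_+=|r_{v,i}|^\zeta+O(1)$.

An edge with reward difference $z$ enters $E$ for thresholds of total length at most $|z|$. These thresholds are at most $\max(|r_{v,i}|,|r_{v,j}|)$. Since $|z|e^{-|z|}\le1$, the integrated error is at most $\zeta K\sum_{v,i}|r_{v,i}|^{\zeta-1}$. Thus

$$\Lambda Y_-\le Y_++O(U),\qquad\sum_{v,i}|r_{v,i}|^\zeta=O(Y_++U).$$

By (2), Lemma C.2 applies to each response and gives $Y_+\le\Gamma(\mathbf X)^{\zeta-1}Y_-$. The strict inequality (6) then implies $Y_-=O(U)$ and $Y_+=O(U)$. So for some constant $C_2$,

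$$\sum_{v,i}|r_{v,i}|^\zeta\le C_2\Big(n+\sum_{v,i}|r_{v,i}|^{\zeta-1}\Big).$$

Since $C_2|r|^{\zeta-1}\le\frac12|r|^\zeta+O(1)$, the left side is $O(n)$. Therefore $R=O(n^{1/\zeta})=O(n^a)$. Lemma 3.2 gives the bound on $\tau$. ∎

## D Other Prompt Embeddings

### D.1 Proof of Proposition 4.1

The new embeddings are orthogonal and have equal norms. Hence $\hat r_{v,i}=b_i$ is attainable and optimal, and $R\le2\varepsilon$.

Let $e_v=(r_{v,i}-b_i)_i$. By (3) and the mean value theorem, one step multiplies $e_v$ by $\mathbf I-\frac4{\lambda_{mn}}\tilde{\mathbf L}_v$, where $\tilde{\mathbf L}_v$ is a Laplacian with edge weights in $[0,w_{v,i,j}/4]$. This matrix is stochastic, so $\|e_v\|_\infty\le\varepsilon$ at all times.

All reward differences therefore stay in $[-4,4]$. Lemma C.1 applies with $c=\sigma'(4)>1/57$. ∎

### D.2 Proof of Theorem 4.2

Let $c$ be a circuit with support $I$, where $|I|=h+1\ge3$. Negating $\mathbf x_v$ and reversing all preferences on prompt $v$ preserves the loss, the balance conditions and $R$. After rescaling $c$, we may thus assume $c_v\ge1$ on $I$. Implied constants depend only on $\mathbf X$.

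**Target embeddings.** Put

$$P_1=\varepsilon,\qquad\ell_k=\min(1,P_k),\qquad P_{k+1}=h(P_k-\ell_k/4).$$

Then $\frac32P_k\le P_{k+1}\le hP_k$. Once $P_k\ge1$, each step multiplies $P_k-\frac h{4(h-1)}\ge\frac12$ by $h$. Hence $P_L\ge c'h^L$ for some $c'=c'(h,\varepsilon)>0$.

Let $\Psi(y)=\sum_{v=1}^m\log\cosh(\langle y,\mathbf x_v\rangle/2)$, so that $\nabla\Psi(y)=\sum_v\phi(\langle y,\mathbf x_v\rangle)\mathbf x_v$. For $u\in I$, let $y_k^u$ minimize $\Psi$ subject to

$$c_u\langle y,\mathbf x_u\rangle=P_k,\qquad c_v\langle y,\mathbf x_v\rangle=-P_k/h\quad(v\in I\setminus\{u\}).$$

These constraints are consistent because $c$ spans the linear relations on $I$. A minimizer exists because $\Psi$ is coercive in $\mathbf X^\top y$.

The gradient of $\Psi$ is bounded. If $P_k\le1$, comparison with a feasible point of norm $O(P_k)$ gives $\Psi(y_k^u)=O(P_k^2)$. Since $\phi(z)^2\le\frac12\log\cosh(z/2)$, it follows that $\|\nabla\Psi(y_k^u)\|=O(\ell_k)$ in all cases. By Lagrange multipliers, for some $C_0=C_0(\mathbf X)\ge1$,

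$$\nabla\Psi(y_k^u)=\sum_{v\in I}e_{k,u,v}\,c_v\mathbf x_v,\qquad|e_{k,u,v}|\le C_0\ell_k.$$

**Responses.** For $H\ge2C_0$, set

$$Q=h\,\frac{H+C_0}{H-C_0}\le3h,\qquad N_L=1,\qquad N_k=\Big\lceil Q\,\frac{\ell_{k+1}}{\ell_k}N_{k+1}\Big\rceil.$$

Then $\ell_kN_k\le Q\ell_{k+1}N_{k+1}+1$, and so $N_k\le2Q^{L-k}/\varepsilon$. Take disjoint sets $V_k^{u,s}$ of size $N_k$, for $1\le k\le L$, $u\in I$ and $s=\pm1$. For large $n$ we can choose $L$ with $Q^L=\Omega(\varepsilon n)$ such that their union $T$ has at most $n/2$ elements. The other responses form the core $Z$.

Let $\beta(\mathbf W_i-\mathbf W_i^{\rm ref})$ equal $s(y_k^u)^\top$ on $V_k^{u,s}$ and zero on $Z$. We choose comparisons that make this a minimizer.

**Comparisons.** On every prompt, give each pair inside $Z$ weight $1/|Z|$ and join $T$ to $Z$ with weight one, with all these pairs tied. The nonzero Laplacian eigenvalues of this graph are $1$ and $n/|Z|\le2$. For $i\in V_k^{u,s}$, these comparisons contribute $s\nabla\Psi(y_k^u)$ to the left side of (2).

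Since $\sum_{v\in I}c_v\mathbf x_v=0$, it suffices to add to $F_{v,i}$, for each $v\in I$, the force $sG_{k,u,v}$, where

$$G_{k,u,v}=c_v(H\ell_k-e_{k,u,v})>0.$$

We do this with three kinds of joins.

1. For $v\ne u$ and $k\ge2$, join $V_k^{u,s}$ to $V_{k-1}^{v,-s}$ on prompt $v$, with ties. The force per unit weight is $s\phi(\ell_{k-1}/(4c_v))$, so the required weight is $O(H)$.

2. For $v\ne u$ and $k=1$, join $V_1^{u,s}$ to $Z$ on prompt $v$, with win rate $\sigma(-s\varepsilon)$. The force per unit weight is $s\big(\phi(\varepsilon)-\phi(\varepsilon/(hc_v))\big)$. Its magnitude is $\Omega(\varepsilon)$, so the required weight is again $O(H)$.

3. On prompt $u$, each response in $V_k^{u,s}$ with $k<L$ already receives force from $h$ joins of the first kind. This force has sign $s$ and magnitude at most
$$\frac{hN_{k+1}}{N_k}\,c_u(H+C_0)\ell_{k+1}\le c_u(H-C_0)\ell_k\le G_{k,u,u}.$$
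For $k=L$ it receives none. Supply the remainder by a tied join of $V_k^{u,s}$ to $Z$. The force per unit weight is $s\phi(P_k/c_u)$, so the required weight is $O(H)$.

On the core, the forces from the two signs cancel. Hence (2) holds for every response. When several joins use the same pair, their win rates are averaged, so all win rates lie in $[\sigma(-\varepsilon),\sigma(\varepsilon)]$.

Each added join goes to a set at least as large as its source. Each set $V_k^{u,s}$ takes part in $O(1)$ joins, and $|T|\le|Z|$. The added degrees are therefore $O(H)$, and the spectral ratio is at most $C_3H$ for some $C_3=C_3(\mathbf X)$.

For $K\ge2C_0C_3$, take $H=K/C_3$. The dataset is then $(K,\varepsilon)$-balanced, and for any $u\in I$,

$$R\ge\frac{P_L}{c_u}\ge\frac{c'}{c_u}\,(Q^L)^{\log h/\log Q}.$$

Since $Q^L=\Omega(\varepsilon n)$ and $\log h/\log Q=1-O(1/K)$, the theorem follows. ∎
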